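# A Short Convergence Proof for Dykstra's Restricted Least Squares Algorithm

Claude

*Autonomous unpublished manuscript*

Dykstra's algorithm computes the projection of a point onto the intersection of finitely many closed convex cones by projecting onto one cone at a time. Here its convergence is proved by showing that the iterates form a minimizing sequence for the norm on a fixed convex set. The proof uses only the projection theorem, the Cauchy–Schwarz inequality, and the divergence of the harmonic series. It selects no subsequence, needs no constraint qualification, and is valid in any real Hilbert space. A variant covers finitely many closed convex sets with a common point, and it bounds the quadratic variation of the iterates taken at the ends of cycles.

KEY WORDS: Least squares; Projections; Convex cones; Dual convex cones; Dykstra's algorithm; Minimizing sequences.

## 1. INTRODUCTION

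Least squares estimates under order or shape restrictions are often projections onto an intersection of convex cones, each of which is easy to handle alone. Dykstra (1983) gave a cyclic procedure for computing such projections and proved that it converges. Boyle and Dykstra (1986) extended the result to convex sets in Hilbert space.

The procedure carries correction terms, called increments, that may be unbounded. The usual proofs deal with this by finding a subsequence along which the increments do no harm. They extract a further subsequence that converges, identify its limit, and then return to the full sequence.

We give here a proof without these stages. Every cycle is compared with one fixed set of increments, and the comparison shows directly that the norms of the iterates decrease to the least possible value. Section 3 states the theorem and explains what is taken from earlier work. Section 4 gives an example and an extension, neither of which is needed for the main proof.

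## 2. NOTATION AND BACKGROUND MATERIAL

Let $H$ be a real Hilbert space with inner product $(x,y)$ and norm $\|x\|$. Dykstra's setting is $H=R^d$ with $(x,y)=\sum_j x_jy_jw_j$, where the weights $w_j$ are positive.

The only result we quote is the projection theorem (Bauschke and Combettes 2017, Theorem 3.16). If $C\subset H$ is nonempty, closed, and convex, then each $v\in H$ has a unique nearest point $P(v\mid C)$ in $C$, and a point $p\in C$ equals $P(v\mid C)$ if and only if

$$(p-v,\,f-p)\ge 0\quad\text{for all } f\in C. \tag{2.1}$$

A convex cone is a nonempty set closed under nonnegative linear combinations. For a closed convex cone $C$, write

$$C^+=\{J\in H:\ (J,f)\ge 0\ \text{ for all } f\in C\}.$$

This convex cone is the negative of Dykstra's dual cone $C^*$. If $p=P(v\mid C)$, the choices $f=0$ and $f=2p$ in (2.1) give the first of the relations

$$(p-v,\,p)=0,\qquad p-v\in C^+, \tag{2.2}$$

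and (2.1) then gives the second.

## 3. THE ALGORITHM AND ITS CONVERGENCE

Let $K_1,\dots,K_r$ be closed convex cones, let $K=\bigcap_1^rK_i$, and fix $g\in H$. We seek $g^*=P(g\mid K)$.

Start from $x_0=g$ and $I_{0,1}=\dots=I_{0,r}=0$. In cycle $n\ge1$, put $g_{n,0}=x_{n-1}$ and compute, for $i=1,\dots,r$,

$$g_{n,i}=P(g_{n,i-1}-I_{n-1,i}\mid K_i),\qquad I_{n,i}=I_{n-1,i}+g_{n,i}-g_{n,i-1}. \tag{3.1}$$

The cycle ends at $x_n=g_{n,r}$. Summing the second relation over the steps taken so far gives

$$x_n=g+I_{n,1}+\dots+I_{n,r}. \tag{3.2}$$

Since $I_{n,i}$ is the displacement caused by a projection onto $K_i$, (2.2) gives

$$(g_{n,i},I_{n,i})=0,\qquad I_{n,i}\in K_i^+. \tag{3.3}$$

For $H=R^d$, the following is Theorem 3.1 of Dykstra (1983).

**Theorem 3.1.** *Let $K_1,\dots,K_r$ be closed convex cones in a real Hilbert space $H$, and let $g\in H$. Then $\|g_{n,i}-g^*\|\to0$ as $n\to\infty$ for $i=1,\dots,r$.*

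The proof is in the Appendix, and its idea is as follows. By (3.2) and (3.3), every $x_n$ lies in the convex set

$$D=g+K_1^++\dots+K_r^+ .$$

The norms $\|x_n\|$ decrease, and the lengths of the cycles are square summable. If some point of $D$ had norm below $\lim\|x_n\|$, then cycle $n$ would have length at least a constant times $n^{-1/2}$, which is impossible. So $x_n$ converges to the point of least norm in the closure of $D$, and this point is $g^*$.

Several ingredients are known. Square summability, and the bound on the increments by the total distance traveled, are due to Dykstra (1983). Han (1988) and Gaffke and Mathar (1989) recognized the algorithm as coordinate descent on a dual problem, which for cones is the minimization of the norm on $D$. Han's convergence proof assumes a constraint qualification, while that of Gaffke and Mathar does not. The use of the Cauchy–Schwarz inequality with the harmonic series appears in the subsequence lemma of the later proofs (Bauschke and Combettes 2017, Lemma 30.6; Pang 2017). Comparison with a fixed point is familiar from the analysis of coordinate descent, where that point is usually a minimizer (Beck and Tetruashvili 2013). Park (2027) studies the rate at which the dual objective contracts.

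The closest earlier proof is that of Gaffke and Mathar; we refer to the form of it given by Pang (2017, Theorem 2.10). That proof selects cycles in which the error terms containing the increments tend to zero, and uses compactness to make the iterates converge along some of these cycles. It then shows that the duality gap vanishes at the limit, and recovers the full sequence from a gap inequality. Specializing to cones removes none of these stages, and each has a counterpart in Dykstra's original proof. Pinto (2023) avoids compactness, but by a considerably longer quantitative argument.

Our simplification is to compare $x_n$ with a point of $D$ chosen in advance, which need not be optimal. The resulting inequality, (A.3), holds in every cycle and has a constant on its left side. Hence no cycles have to be selected, no cluster point has to be produced, and no limit is taken in an expression containing the increments. The gap inequality survives only as a one-line consequence of (2.1).

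## 4. AN EXAMPLE AND AN EXTENSION

### 4.1 Unbounded Increments

The closure of $D$ is really needed. In $R^3$ with unit weights, take

$$K_1=\{y: y_3\ge (y_1^2+y_2^2)^{1/2}\},\qquad K_2=\{y:y_1=y_3\},\qquad g=(0,1,0).$$

Then $K$ is the ray through $(1,0,1)$, so $g^*=0$. Here $K_1^+=K_1$, and $K_2^+$ is the line through $(1,0,-1)$. No vector $(t,-1,-t)$ lies in $K_1$, so $0\notin D$.

It follows that the increments are unbounded. Otherwise they would have a cluster point in $K_1^+\times K_2^+$, and (3.2) with Theorem 3.1 would put $0$ in $D$.

### 4.2 General Convex Sets

The recursion (3.1) makes sense for arbitrary nonempty closed convex sets. Comparing $x_n$ with another iterate, in place of a fixed point of $D$, gives the theorem of Boyle and Dykstra (1986) together with an explicit estimate.

**Theorem 4.1.** *Let $K_1,\dots,K_r$ be closed convex subsets of a real Hilbert space $H$ with nonempty intersection $K$. Let $g\in H$ and $g^*=P(g\mid K)$. Then the vectors defined by (3.1) satisfy $\|g_{n,i}-g^*\|\to0$ for $i=1,\dots,r$. Moreover, for any integers $0\le n_0<n_1<\dots<n_q$,*

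$$\sum_{j=1}^q\|x_{n_j}-x_{n_{j-1}}\|^2\le(4r+2)\,\|g-g^*\|^2. \tag{4.1}$$

Thus the sequence $x_n$ can make at most $(4r+2)\|g-g^*\|^2/\epsilon^2$ successive moves of size $\epsilon$ or more, however many cycles each move takes.

For subspaces, an inequality of the type behind (4.1) is due to Sakai (1995); see Ginat (2018) for an exposition. Our choice of a shortest cycle in the proof follows the idea of Dykstra's Lemma A.1, and a similar device was used by Jones (1987) for projection pursuit. Pinto (2023) obtained other uniform bounds on the oscillation of the iterates, in the form of rates of metastability. We have not seen (4.1) for general convex sets elsewhere.

## APPENDIX

Denote the length of cycle $n$ by

$$b_n=\sum_{i=1}^r\|g_{n,i}-g_{n,i-1}\|=\sum_{i=1}^r\|I_{n,i}-I_{n-1,i}\|.$$

The triangle inequality gives

$$\|x_n-g_{n,i}\|\le b_n,\qquad \sum_{i=1}^r\|I_{n,i}\|\le b_1+\dots+b_n. \tag{A.1}$$

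**Proof of Theorem 3.1.** Let $p$ be the point of least norm in the closure of the convex set $D$.

*Step 1. The norms decrease.* By (3.1),

$$\|g_{n,i-1}\|^2-\|g_{n,i}\|^2=\|g_{n,i}-g_{n,i-1}\|^2+2(g_{n,i},\,I_{n-1,i}-I_{n,i}). \tag{A.2}$$

The last term is nonnegative, because $(g_{n,i},I_{n,i})=0$, $g_{n,i}\in K_i$, and $I_{n-1,i}\in K_i^+$. Summing over $i$ and using the Cauchy–Schwarz inequality gives $\|x_{n-1}\|^2-\|x_n\|^2\ge b_n^2/r$. Hence $\|x_n\|$ decreases to a limit $L$, and $\sum b_n^2\le r\|g\|^2$. By Cauchy–Schwarz again, $b_1+\dots+b_n\le\sqrt{rn}\,\|g\|$.

*Step 2. $L\le\|p\|$.* Otherwise there is a point $u=g+J_1+\dots+J_r$, with $J_i\in K_i^+$, such that $\|u\|<L$. By (3.3), $(g_{n,i},I_{n,i}-J_i)\le0$. Using (3.2) and (A.1), we find for every $n\ge1$ that

$$
\begin{aligned}
0<L(L-\|u\|)&\le(x_n,\,x_n-u)=\sum_{i=1}^r(x_n,\,I_{n,i}-J_i)\\
&\le\sum_{i=1}^r(x_n-g_{n,i},\,I_{n,i}-J_i)\le b_n\Big(\sqrt{rn}\,\|g\|+\sum_{i=1}^r\|J_i\|\Big).
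\end{aligned}
\tag{A.3}
$$

Thus $b_n^2\ge c/n$ for some constant $c>0$, contrary to $\sum b_n^2<\infty$.

*Step 3. The iterates converge to $p$, and $p=g^*$.* By (2.1), $(p,u-p)\ge0$ for all $u\in D$. Taking $u=x_n$ gives

$$\|x_n-p\|^2\le\|x_n\|^2-\|p\|^2\longrightarrow L^2-\|p\|^2\le0 .$$

Since $b_n\to0$, it follows from (A.1) that $g_{n,i}\to p$ for each $i$, and so $p\in K$. Taking $u=g$ gives $(p-g,p)\le0$. Finally, if $f\in K$, then $(u-g,f)\ge0$ for all $u\in D$, and hence $(p-g,f)\ge0$. Therefore $(p-g,f-p)\ge0$ for all $f\in K$, and $p=g^*$ by (2.1). ∎

**Proof of Theorem 4.1.** Translating $g$ and all the sets by one vector translates the iterates and leaves the increments unchanged. We may therefore assume that $0=g^*\in K$. The relations (3.2), (A.1), and (A.2) did not use the cone property and remain valid.

Put $s_{0,i}=0$ and $s_{n,i}=-(g_{n,i},I_{n,i})$ for $n\ge1$. By (2.1), $-(f,I_{l,i})\le s_{l,i}$ for all $f\in K_i$ and $l\ge0$. The choice $f=0$ shows that $s_{l,i}\ge0$, and the choice $f=g_{k,i}$ shows that

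$$(g_{k,i},\,I_{k,i}-I_{l,i})\le s_{l,i}-s_{k,i}\qquad(k\ge1,\ l\ge0). \tag{A.4}$$

Let $V_n=\|x_n\|^2+2\sum_i s_{n,i}\ge0$, so that $V_0=\|g\|^2$. Summing (A.2) over $i$ and using (A.4) with $k=n$ and $l=n-1$ gives

$$V_{n-1}-V_n\ge b_n^2/r. \tag{A.5}$$

Hence $V_n$ decreases to a limit, and $\sum b_n^2\le r\|g\|^2$. Also, by (3.2), (A.4), and (A.1), for $k\ge1$ and $l\ge0$,

$$
\begin{aligned}
\|x_l-x_k\|^2&=\|x_l\|^2-\|x_k\|^2+2\sum_i(x_k,\,I_{k,i}-I_{l,i})\\
&\le V_l-V_k+2b_k\sum_i\|I_{k,i}-I_{l,i}\|.
\end{aligned}
\tag{A.6}
$$

Given $0\le m<n$, choose $k\in\{m+1,\dots,n\}$ for which $b_k$ is least. Add the cases $l=m$ and $l=n$ of (A.6). The two sums of norms total at most $b_{m+1}+\dots+b_n$, and $V_k\ge V_n$. So, by (A.5),

$$\|x_m-x_k\|^2+\|x_n-x_k\|^2\le V_m-V_n+2\sum_{t=m+1}^n b_t^2\le(2r+1)(V_m-V_n).$$

Consequently

$$\|x_m-x_n\|^2\le(4r+2)(V_m-V_n).$$

Summing these inequalities proves (4.1). They also show that $x_n$ is a Cauchy sequence, with limit $p$, say. Since $b_n\to0$, each $g_{n,i}$ tends to $p$, and $p\in K$.

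For $f\in K$, (3.2), (2.1), and (A.1) give

$$(g-x_n,\,f-x_n)=\sum_i(I_{n,i},\,x_n-f)\le\sum_i(I_{n,i},\,x_n-g_{n,i})\le b_n\sqrt{rn}\,\|g\|.$$

The left side tends to $(g-p,f-p)$. If this limit were positive, we would have $b_n^2\ge c/n$ for some $c>0$ and all large $n$, which is impossible. Hence $p=g^*$ by (2.1). ∎
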